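# A Short Proof of Laplacian Stability Across Scales via Centering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The stability theorem of Mike and Perea compares the kernel random walk on a point cloud with the walk obtained by collapsing the cloud onto a net and widening the kernel. This note derives their inequality from one Lipschitz estimate and one identity, with no theory of block structures or eigenspaces. The argument gives a smaller, asymptotically sharp constant, and it controls whole rows in total variation. It also settles a point about the hypotheses. The inequality holds with its original constant whenever the radii in it satisfy the degree bound for which they were introduced. The nearest neighbor radius originally proposed need not satisfy that bound. For that radius a four-point example violates the inequality, and we prove the corrected form.

**Keywords** Random walk Laplacian · Graph collapse · Multiscale graphs · Total variation.

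## 1 Introduction

Multiscale spectral methods pass eigenvectors from a coarse graph on a dataset to a finer one, which is reasonable when the two Laplacians are close. For graphs weighted by a Lipschitz profile $K$, Mike and Perea [4, Thm. 1] quantify this closeness as follows. Let $W,D$ be the similarity and degree matrices of a dataset $X$ with masses $m$ at resolution $r_1$. Let $W',D'$ be the corresponding matrices at resolution $r_0>r_1$, after each point has been moved to a parent within distance $h<r_1$. Their theorem asserts that

$$
\left\|(D')^{-1}W'-D^{-1}W\right\|_\infty\le 2\,\frac{\operatorname{Lip}(K)}{K(R/R_0)}\left[\frac{r_0-r_1}{r_0}+\frac{h}{r_0}\right],\tag{1}
$$

where $\|A\|_\infty=\max_{a,b}|A(a,b)|$. The radii $R<R_0\le r_1$ come from [4, Lemmas 3.6 and 3.7], and their purpose is to supply the degree bound

$$
D(a,a)\ge m(a)\,K(R/R_0)>0\qquad\text{for all }a\in X.\tag{2}
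$$

### 1.1 Prior Work

In [4], inequality (1) is presented as the combination of three results. The first treats the change of resolution by a three-case kernel estimate, followed by cross-multiplication of two quotients (Lemmas 3.5 and 3.7). The second shows that a parent function yields an approximate block structure (Prop. 3.11). The third decomposes the eigenspaces of an exactly block-structured graph (Prop. 3.12 and Lemma 3.13), building on [3]. The combination itself is not written out. The later version [5] omits the stability theory, and we know of no other proof of (1).

Related estimates appear in several settings. El Karoui and Wu [1, Lemma 2.1] bound the change in $D^{-1}W$ in spectral norm, provided the weights change by less than a normalized degree bound. Valko et al. [8] bound the effect of quantization on the normalized Laplacian in Frobenius norm, and Jin, Loukas and JaJa [2] compare a graph with its lifted coarsening. Closest in form to the estimate below is Sprungk's total variation bound for Bayesian posteriors [7, Thm. 8], which also involves just one of the two normalizing constants.

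The centering device used here is the standard way to express the error of a ratio estimator, as in self-normalized importance sampling [6, Ch. 9], and no novelty is claimed for it. Likewise, Lemma 3.1 merges the two kernel estimates of [4] and only shortens their proof. None of the cited results is used in the proofs.

### 1.2 Our Contribution

We shift a test function by a constant so that a given row of $W'$ annihilates it. The coarse degree then drops out, and the difference of the two walks is read off from $W-W'$. Collapse and change of resolution are handled together, and no denominators are compared. The complete proof of (1) under (2) consists of Lemma 3.1 and Theorem 1.

Two qualifications to the statement in [4] are necessary.

First, the proof of [4, Lemma 3.6] takes $R$ to be a bound on nearest neighbor distances, and it drops the mass of the neighbor in deducing (2). **With that choice of $R$, inequality (1) is false in general** (Ex. 1). We therefore read $R,R_0$ as radii for which (2) actually holds. This excludes no dataset for which $D^{-1}$ exists (Rmk. 2). For the nearest neighbor radius we prove (1) with an extra factor $1/m_0$, where $m_0$ is the lower bound on the masses, and show that this order is optimal.

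Second, the theorem in [4] also says that the balls at the two scales form a cover tower. This needs the condition $r_0\ge r_1+h$, which appears in [4, Prop. 3.11] but not in the theorem. The inequality does not need it.

## 2 Random Walks at Two Scales

We first recall the objects of [4]. Throughout, $X$ is a finite set of at least two points in a metric space $(\mathbb X,d)$, with masses $m(a)\ge m_0>0$ summing to $1$, and $0<r_1\le r_0$.

**Definition 2.1.** A *cone-class kernel* is $k_r(a,b)=K(d(a,b)/r)$, where $K:[0,\infty)\to[0,1]$ is nonincreasing and Lipschitz, $K(0)=1$, and $K$ vanishes on $[1,\infty)$.

**Definition 2.2.** Let $X'\subset X$ and $h>0$. A *parent function* is a map $p:X\to X'$ that fixes $X'$ and satisfies $d(a,p(a))\le h$ for all $a\in X$. Its fibers are called *blocks*.

If the $h$-balls about $X'$ cover $X$, then sending each point to a nearest point of $X'$ gives a parent function. If also $r_0\ge r_1+h$, the triangle inequality gives $B(a,r_1)\subset B(p(a),r_0)$. Thus the fine cover refines the coarse one along $p$, which is the cover tower assertion.

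**Definition 2.3.** Put $g(a,b)=k_{r_1}(a,b)$ and $g'(a,b)=k_{r_0}(p(a),p(b))$. With $\delta$ the Kronecker delta, the *fine* and *expanded coarse* debiased similarity matrices on $X$ are

$$
\begin{aligned}
W(a,b)&=m(a)m(b)\,g(a,b)-\delta(a,b)\,m(a)m_0,\\
W'(a,b)&=m(a)m(b)\,g'(a,b)-\delta(a,b)\,m(a)m_0 .
\end{aligned}
$$

Let $D,D'$ be the diagonal matrices of their row sums, and set $M=D^{-1}W$ and $M'=(D')^{-1}W'$. The random walk Laplacians are $I-M$ and $I-M'$.

Since $g(a,a)=g'(a,a)=1$ and $m\ge m_0$, both similarity matrices are nonnegative. Hence the rows of $M$ and $M'$ are probability vectors. Our hypotheses will make $D$ invertible. If a row of $W'$ vanishes, we allow any probability vector as that row of $M'$, so that $D'M'=W'$ still holds.

**Remark 1.** As in [4, Rmk. 2 and Lemma 3.13], expansion makes the kernel $g'$ constant on pairs of blocks, while each point keeps its own mass. Corollary 2 confirms that $M'$ is a lift of the walk on the collapsed graph.

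## 3 Multiscale Laplacian Stability

### 3.1 The Stability Theorem

All of the geometry enters through the number

$$
\eta=\operatorname{Lip}(K)\,\frac{r_0-r_1+2h}{r_0}.
$$

**Lemma 3.1.** *For all $a,b\in X$, we have $|g(a,b)-g'(a,b)|\le\eta$.*

*Proof.* Let $t=d(a,b)/r_1$, $\theta=r_1/r_0$ and $T(s)=\min(s,1)$. Since $K=K\circ T$ and $\theta T(t)\le T(\theta t)\le T(t)\le1$,

$$
|g(a,b)-K(\theta t)|\le \operatorname{Lip}(K)\,(1-\theta).
$$

By the triangle inequality, $\theta t=d(a,b)/r_0$ is within $2h/r_0$ of $d(p(a),p(b))/r_0$. Hence $|K(\theta t)-g'(a,b)|\le 2\operatorname{Lip}(K)h/r_0$. Add the two bounds. $\square$

**Theorem 1.** *Suppose that $\kappa>0$ and $D(a,a)\ge\kappa\,m(a)$ for all $a\in X$. Then for every $f:X\to[0,1]$ and $a\in X$,*

$$
|(Mf)(a)-(M'f)(a)|\le(1-m_0)\,\frac{\eta}{\kappa}.\tag{3}
$$

*The same bound holds for $\|M'-M\|_\infty$. In particular, (1) holds for any radii $R,R_0$ satisfying (2).*

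*Proof.* Let $q=(M'f)(a)\in[0,1]$. Then $[W'(f-q)](a)=0$, so

$$
D(a,a)\,\big[(Mf)(a)-q\big]=[W(f-q)](a)=[(W-W')(f-q)](a).\tag{4}
$$

The matrix $W-W'$ has zero diagonal, and $|(W-W')(a,b)|\le m(a)m(b)\eta$ by Lemma 3.1. As $|f-q|\le1$, the right side of (4) has absolute value at most

$$
m(a)\,\eta\sum_{b\ne a}m(b)\le m(a)\,\eta\,(1-m_0).
$$

Dividing by $D(a,a)$ gives (3). Taking $f$ to be the indicator of a point $b$ bounds the $(a,b)$ entry of $M'-M$. Finally, (1) follows from $\kappa=K(R/R_0)$ and $r_0-r_1+2h\le2(r_0-r_1+h)$. $\square$

Taking $f$ to be the indicator of a set shows that (3) also bounds the total variation distance between corresponding rows of $M$ and $M'$.

### 3.2 The Choice of Radii

**Remark 2.** Radii satisfying (2) exist whenever $D$ is invertible. Indeed, $\kappa_*=\min_a D(a,a)/m(a)$ then lies in $(0,1-m_0]$. By continuity of $K$, for each $R_0\in(0,r_1]$ there is a smallest $R\in(0,R_0)$ with $K(R/R_0)=\kappa_*$. This is the minimal $R$ for which (2) holds.

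One can also choose $R$ from the distances alone.

**Corollary 1.** *Let $0<R<R_0\le r_1$ with $K(R/R_0)>0$.*

1. *If $R\ge\operatorname{diam}X$, then (1) holds.*
2. *If every point of $X$ has another point of $X$ within distance $R$, then (1) holds with its right side multiplied by $1/m_0$.*

*Proof.* We have

$$
D(a,a)/m(a)=\sum_{b\in X}\big(m(b)-m_0\delta(a,b)\big)\,g(a,b),
$$

where the coefficients are nonnegative and sum to $1-m_0$. Moreover, $g(a,b)\ge K(R/R_0)$ whenever $d(a,b)\le R$. In the first case this applies to every term, so Theorem 1 holds with $\kappa=(1-m_0)K(R/R_0)$. In the second it applies to some $b\ne a$, so we may take $\kappa=m_0K(R/R_0)$. $\square$

### 3.3 Cascaded Eigenvectors

The proof above made no use of the collapsed graph, but the link to it is quickly recovered. Give $X'$ the masses $\bar m(x)=\sum_{p(a)=x}m(a)$ and the similarities

$$
\bar W(x,y)=\bar m(x)\bar m(y)\,k_{r_0}(x,y)-\delta(x,y)\,\bar m(x)m_0 .
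$$

Assume that the rows of $\bar W$ are nonzero, and let $\bar M$ be its row normalization.

**Corollary 2.** *For every $v:X'\to\mathbb R$, we have $M'(v\circ p)=(\bar Mv)\circ p$. If $(I-\bar M)v=\lambda v$, then under the hypotheses of Theorem 1 the vector $u=v\circ p$ satisfies*

$$
\max_{a\in X}\big|[(I-M)u](a)-\lambda u(a)\big|\le\frac{\eta}{\kappa}\,(\max v-\min v).
$$

*Proof.* Let $x=p(a)$. Summing block by block,

$$
\frac{[W'(v\circ p)](a)}{m(a)}=\sum_{y\in X'}\bar m(y)\,k_{r_0}(x,y)\,v(y)-m_0v(x)=\frac{[\bar Wv](x)}{\bar m(x)}.
$$

Dividing by the same identity for $v\equiv1$ proves the first claim. It follows that $(I-M)u-\lambda u=(M'-M)u$. Since $M'-M$ annihilates constants, the second claim is (3) applied to an affine rescaling of $u$ into $[0,1]$. $\square$

## 4 Examples

One family of datasets shows both the need for our qualifications and the sharpness of Theorem 1. Take $\mathbb X=\mathbb R$, $K(t)=\max(1-t,0)$, $r_1=1<r_0$, $0<h<1/3$ and $0<m_0\le1/4$. Let

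$$
X=\{0,\,h,\,1-h,\,1\},\qquad m=(m_0,\,m_0,\,m_0,\,1-3m_0),\qquad X'=\{h,\,1-h\},
$$

with $p(0)=h$ and $p(1)=1-h$. To cover $X$ by open balls about $X'$, one may enlarge the covering radius by an arbitrarily small amount, which affects none of the conclusions.

Since $k_{r_0}(h,1-h)=\eta$, the rows at the point $0$ are

$$
\frac{W(0,\cdot)}{m(0)}=\big(0,\;m_0(1-h),\;m_0h,\;0\big),\qquad
\frac{W'(0,\cdot)}{m(0)}=\big(0,\;m_0,\;m_0\eta,\;(1-3m_0)\eta\big).
$$

Therefore

$$
M'(0,1)-M(0,1)=\frac{(1-3m_0)\,\eta}{m_0+(1-2m_0)\,\eta}.\tag{5}
$$

**Example 1 (The nearest neighbor radius).** Let $m_0=h=1/100$ and $r_0=51/50$, so that $r_0>r_1+h$ and $\eta=2/51$. Every nearest neighbor distance equals $h$. With $R=h$ and $R_0=1/2$, the right side of (1) is $50/833<0.07$, whereas (5) equals $194/247>0.78$.

This failure does not depend on how expansion is defined. If instead $X'=X$ and $p$ is the identity, the coarse row at $0$ is proportional to $(0,101,3,194)$, and the same entry changes by $194/298>0.65$.

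**Example 2 (Sharpness).** For each $a\in X$, the sum $\sum_{b\ne a}g(a,b)$ is $1$ or $1+2h$, so Theorem 1 applies with $\kappa=m_0$. Let $h$ and $r_0-1$ tend to $0$ in any proportion. The ratio of (5) to the bound in (3) tends to $(1-3m_0)/(1-m_0)$, which is arbitrarily close to $1$ for small $m_0$. Thus (3) is asymptotically sharp, even for single entries. In the same limit $K(R/R_0)\to1$ for $R=h$ and $R_0=1/2$, so the factor $1/m_0$ in Corollary 1 has optimal order.

**Example 3 (Refinement).** If $1<r_0<1+h$, the fine ball $B(0,1)=(-1,1)$ lies in neither $B(h,r_0)$ nor $B(1-h,r_0)$. Hence $h<r_1<r_0$ alone does not yield a cover tower, although Theorem 1 still applies.

## 5 Discussion and Conclusion

Stability across scales rests on two facts: the two kernels are uniformly close, and the fine degrees are bounded below. Identity (4) turns these into a bound on the walks, and the examples show that essentially nothing is lost in the worst case. They also show that the relevant quantity is the mass near each point, which the distance to a nearest neighbor does not capture.

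We have not addressed the spectral projector estimate [4, Cor. 1], which is a separate statement involving eigenvalue gaps. Corollary 2 needs no gap, and shows that a lifted coarse eigenvector is an approximate eigenvector of the fine Laplacian with an explicit residual.
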